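# MMD-Bayes with Shifted Gaussian Outliers: No Exact Recovery, but the Sharp Minimax Constant on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD-Bayes posterior was motivated by the claim that minimizing the Maximum Mean Discrepancy recovers a Gaussian mean exactly when a fraction $\epsilon<1/2$ of the data comes from a shifted Gaussian. We show that the claim fails for every bounded kernel, and we determine what can be achieved instead. We work in dimension one, with unit variance, a bounded mean and fixed $\epsilon$. The critical radius is
$$r_n=\frac{\arcsin\big(\epsilon/(1-\epsilon)\big)}{\sqrt{\log n}}.$$
For any continuous translation-invariant kernels bounded by $1$, any priors and any temperatures at most $n^{1+o(1)}$, the posterior cannot concentrate uniformly at radius $cr_n$ with $c<1$. A moment estimator converges at rate $n^{-1/6}$ in the same model. Conversely, for an explicit sequence of kernels that does not depend on $\epsilon$, the posterior and its Gaussian variational approximation concentrate at radius $cr_n$ for every $c>1$, even when the shifts have an arbitrary distribution. In this larger model no procedure does better. This gives the exact minimax constant under mean-shift contamination, where to our knowledge only the rate was known.

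## 1. Introduction

Generalized Bayesian methods update a prior with a loss in place of the log-likelihood (Bissiri et al., 2016). Chérief-Abdellatif and Alquier (2019) took as loss the squared Maximum Mean Discrepancy (MMD), and proved oracle inequalities for the resulting MMD-Bayes posterior and for its variational approximations. Related guarantees hold for the minimum MMD estimator (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022) and for the MMD posterior bootstrap (Dellaporta et al., 2022). With a proportion $\epsilon$ of outliers, these results bound the error in MMD by a multiple of $\epsilon+n^{-1/2}$. Appendix D of Chérief-Abdellatif and Alquier (2019) asserts much more for Gaussian outliers: under $(1-\epsilon)\mathcal N(\theta^0,1)+\epsilon\mathcal N(\theta_c,1)$, the minimizer of the MMD would be $\theta^0$ itself. Their calculation, for a Gaussian kernel of bandwidth $\gamma$, reduces to maximizing
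$$(1-\epsilon)e^{-(\theta-\theta^0)^2/(4+\gamma^2)}+\epsilon e^{-(\theta-\theta_c)^2/(4+\gamma^2)}.$$
The derivative at $\theta^0$ is nonzero whenever $\theta_c\neq\theta^0$, so the assertion is incorrect. Their theorems are not affected. It remains to ask how close to exact recovery a better kernel, prior or temperature can come.

Outliers of this form are known as mean-shift contamination, and arise when a null distribution is estimated in large-scale testing (Efron, 2004). Jin and Cai (2007) and Cai and Jin (2010) estimated the null from the empirical characteristic function at frequencies of order $\sqrt{\log n}$, while Carpentier et al. (2021) treated one-sided shifts. The closest work is that of Kotekal and Gao (2025), who found the minimax rate for arbitrary shifts up to constant factors. For a fixed proportion of outliers, this rate is $(\log n)^{-1/2}$. Diakonikolas et al. (2025, 2026) studied higher dimensions and other noise distributions. We know of no sharp constant for this problem, nor of an MMD procedure shown to be consistent in it.

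In this paper, we first prove that no bounded kernel gives exact recovery in the Gaussian or uniform location model. We then turn to the univariate Gaussian model, with a bounded mean and fixed $\epsilon$, and show that $r_n$ is a sharp threshold in two senses. With a single cluster of outliers, it is the best concentration radius of MMD-Bayes over normalized continuous translation-invariant kernels, arbitrary priors and temperatures up to $n^{1+o(1)}$. With arbitrary shifts, it is the best radius of any procedure. One sequence of kernels attains both bounds, with the exact posterior or with its variational approximation. The proofs are in the appendices.

## 2. Framework and definitions

Let $\{P_\theta,\theta\in\mathbb R\}$ be a location model. Except in Theorem 1, $P_\theta=\mathcal N(\theta,1)$; any other known variance is handled by rescaling. Fix $\epsilon\in(0,1/2)$. The observations $X_1,\dots,X_n$ are i.i.d. from
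$$P^0=\int P_x\,\nu(dx),\qquad \nu=(1-\epsilon)\delta_{\theta^0}+\epsilon G,$$
where $G$ is a probability measure on $\mathbb R$. We fix $R\ge1$ and consider two classes, both with $|\theta^0|\le R$. In $\mathcal C_1$, we have $G=\delta_{\theta_c}$ for some $\theta_c\in\mathbb R$, which is the example of Chérief-Abdellatif and Alquier (2019). In $\mathcal C_\infty$, $G$ is arbitrary. Throughout,
$$\alpha=\arcsin\frac{\epsilon}{1-\epsilon}\in(0,\pi/2).$$

A kernel is a measurable positive definite function $k$ with $|k|\le1$. The mean embedding of $P$ in its reproducing kernel Hilbert space is $\mu_P=\mathbb E_{X\sim P}[k(X,\cdot)]$, and the MMD is $\mathbb D_k(P,Q)=\|\mu_P-\mu_Q\|$. We call $k$ *stationary* if it is a continuous function of $x-y$. By Bochner's theorem, this means that
$$k(x,y)=\int_{[0,\infty)}\cos(w(x-y))\,\Lambda(dw) \tag{2.1}$$
for a positive measure $\Lambda$ of mass at most $1$.

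Let $\hat P_n$ be the empirical measure. For a prior $\Pi$ and a temperature $\beta>0$, the MMD-Bayes posterior is
$$\Pi_n^\beta(d\theta)\propto\exp\big(-\beta\,\mathbb D_k^2(P_\theta,\hat P_n)\big)\,\Pi(d\theta).$$
Data-dependent distributions $\rho_n$ are said to *concentrate at radius $s_n$ over a class $\mathcal C$* if
$$\sup_{\mathcal C}\ \mathbb E\big[\rho_n(|\theta-\theta^0|>s_n)\big]\longrightarrow0.$$
This includes point estimators, viewed as Dirac masses.

## 3. Theoretical limits of MMD-Bayes

We begin at the population level. A kernel gives *exact recovery* if, for all $\theta^0,\theta_c\in\mathbb R$, the point $\theta^0$ is the unique minimizer of $\theta\mapsto\mathbb D_k(P_\theta,(1-\epsilon)P_{\theta^0}+\epsilon P_{\theta_c})$. The first theorem shows that this requires a very irregular model.

**Theorem 1.**

(i) *If $\mathrm{TV}(P_\theta,P_{\theta+t})=o(\sqrt t)$ as $t\downarrow0$, then no kernel gives exact recovery, whatever the value of $\epsilon\in(0,1/2)$.*

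(ii) *Let $P_\theta$ be the Gamma distribution with shape $s<1/2$ and unit scale, shifted by $\theta$. There is a stationary kernel for which $\theta^0$ is the unique minimizer of $\mathbb D_k(P_\theta,P^0)$, for all $\epsilon<1/2$, $\theta^0$ and $G$.*

Part (i) covers the Gaussian and uniform location models, where the total variation distance is of order $t$. In part (ii) it is of order $t^s$, so the exponent $1/2$ cannot be lowered.

We now return to the Gaussian model, and let the kernel, the prior and the temperature depend on $n$ and $\epsilon$.

**Theorem 2.** *Consider any sequences of stationary kernels, priors and temperatures $\beta_n$. Put $L_n=\log\big(\max(\beta_n,n)^2/n\big)$ and assume that $L_n=o(n)$. Then, for every $0<a<\alpha$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal C_1}\ \mathbb E\Big[\Pi_n^{\beta_n}\Big(|\theta-\theta^0|>\frac a{\sqrt{L_n}}\Big)\Big]>0.$$
*In particular, if $\beta_n\le n^{1+o(1)}$, the posterior does not concentrate over $\mathcal C_1$ at radius $a/\sqrt{\log n}$ for any $a<\alpha$.*

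The prior mass computation of Chérief-Abdellatif and Alquier (2019, Appendix E) calls for a temperature of order $n\log n$ in this model, which the last statement covers. More generally, no polynomial temperature improves on the order $(\log n)^{-1/2}$.

This slow rate is a limitation of the method. The rate $n^{-1/6}$ is familiar for two-component mixtures with bounded means (Heinrich and Kahn, 2018; Wu and Yang, 2020), and it remains attainable when $\theta_c$ is unbounded.

**Proposition 3.** *There is an estimator, depending on $\epsilon$ and $R$, such that $\sup_{\mathcal C_1}\mathbb E|\hat\theta-\theta^0|=O(n^{-1/6})$.*

## 4. An optimal kernel

The extremal function in the proof of Theorem 2 is a pure sinusoid. A sinusoidal kernel only determines $\theta^0$ modulo its period, so we add lower frequencies, with much smaller weights, to select the right period. For $n\ge8$, let
$$W=\big(\log n-\sqrt{\log n}\big)^{1/2},\qquad w_j=2^{-j}W,\qquad \eta=\frac1{\log n},\qquad J=\lceil\log_2\log n\rceil,$$
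and define
$$k_n(x,y)=c_n\Big[\sum_{j=0}^J\eta^je^{w_j^2}\cos\big(w_j(x-y)\big)+\sqrt5\,\eta^{J+1}e^{-(x-y)^2}\Big], \tag{4.1}$$
where $c_n$ is such that $k_n(x,x)=1$. This kernel is stationary and does not depend on $\epsilon$. Its Gaussian term makes it integrally strictly positive definite, so it fits the original MMD-Bayes framework.

**Theorem 4.** *Use the kernel (4.1), the prior $\mathcal N(0,1)$ and any temperatures $\beta_n\ge n$. For every $\epsilon\in(0,1/2)$ and every $a>\alpha$, the posterior $\Pi_n^{\beta_n}$ concentrates over $\mathcal C_\infty$ at radius $a/\sqrt{\log n}$. So does the minimum MMD estimator with this kernel.*

Dyadic frequencies are a standard device in phase estimation (Kitaev, 1995). The bound $\alpha$ on the error of a single phase also appears there: Ni et al. (2023) use it in a sequential algorithm that tolerates $\epsilon<2\sqrt3-3$. Here a single loss has to select the period, and Lemma 10 shows that it does so for all $\epsilon<1/2$.

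The next theorem shows that no other method improves on Theorem 4.

**Theorem 5.** *For any data-dependent distributions $\rho_n$ and any $0<a<\alpha$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal C_\infty}\ \mathbb E\Big[\rho_n\Big(|\theta-\theta^0|>\frac a{\sqrt{\log n}}\Big)\Big]\ge\frac12.$$
*Moreover, with the infimum taken over all estimators,*
$$\inf_{\hat\theta}\ \sup_{\mathcal C_\infty}\ \mathbb E(\hat\theta-\theta^0)^2=(1+o(1))\,\frac{\alpha^2}{\log n}.$$

As in Cai and Jin (2010) and Kotekal and Gao (2025), the lower bound uses two mixtures whose characteristic functions agree on a long interval. We obtain the constant by building them from a classical interpolation formula for band-limited functions (see Boas, 1954, Chapter 11).

## 5. Variational inference

Let $\mathcal F=\{\mathcal N(m,s^2):m\in\mathbb R,\ s>0\}$, and let $\tilde\Pi_n^\beta$ be a minimizer of $\mathrm{KL}(\rho\|\Pi_n^\beta)$ over $\rho\in\mathcal F$. This approximation keeps the optimal constant.

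**Theorem 6.** *Under the assumptions of Theorem 4, $\tilde\Pi_n^{\beta_n}$ concentrates over $\mathcal C_\infty$ at radius $a/\sqrt{\log n}$ for every $a>\alpha$.*

**Remark 7.** Consider the model $\mathcal N(\theta,I_d)$ with fixed $d$. Take the kernel $d^{-1}\sum_{l=1}^dk_n(x_l,y_l)$, the prior $\mathcal N(0,I_d)$ and $\beta\ge nd$. The posterior and its Gaussian mean-field approximation then factorize over the coordinates. Theorems 4 and 6 therefore hold in the supremum norm. The constant $\alpha$ is still optimal under arbitrary shifts, by Theorem 5 applied to one coordinate.

## 6. Conclusion

No bounded kernel removes the bias caused by shifted Gaussian outliers. In the univariate model with fixed $\epsilon$, kernels that change with $n$ reduce the error of MMD-Bayes to $(1+o(1))r_n$, and this is asymptotically minimax under arbitrary shifts. With stationary kernels and temperatures up to $n^{1+o(1)}$, the posterior gains nothing in concentration radius when the outliers form a single cluster.

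These results are asymptotic, and the tuning of (4.1) was chosen to keep the proofs short. Theorems 4 and 6 do not cover outlier distributions other than mixtures of shifted Gaussians. Theorem 2 does not cover non-stationary kernels or variational approximations, and we do not know whether it is sharp at larger temperatures.

## Appendix A. Proof of Theorem 1

Write $\varrho(\theta,\theta')=\mathbb D_k^2(P_\theta,P_{\theta'})$. Expanding the squared norm gives
$$\mathbb D_k^2(P_\theta,P^0)=\int\varrho(\theta,x)\,\nu(dx)-C_\nu, \tag{A.1}$$
where $C_\nu$ does not depend on $\theta$.

(i) By (A.1), exact recovery implies that, for all $\theta,\theta^0,\theta_c$,
$$\varrho(\theta^0,\theta_c)-\varrho(\theta,\theta_c)\le\frac{1-\epsilon}\epsilon\,\varrho(\theta,\theta^0).$$
Take $\theta^0=i/m$, $\theta=(i+1)/m$ and $\theta_c=1$, and sum over $i=0,\dots,m-1$. Since $\mathbb D_k\le2\,\mathrm{TV}$,
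$$\varrho(0,1)\le\frac{4(1-\epsilon)}\epsilon\,m\,\mathrm{TV}(P_\theta,P_{\theta+1/m})^2\xrightarrow[m\to\infty]{}0.$$
Thus $\varrho(0,1)=0$, which contradicts the uniqueness of the minimizer when $\theta^0=\theta_c=0$.

(ii) Since $s<1/2$, we can define $k(x,y)=c\int_{\mathbb R}\cos(w(x-y))(1+w^2)^{s-1}dw$, with $c>0$ such that $k(x,x)=1$. The characteristic function of the Gamma distribution has squared modulus $(1+w^2)^{-s}$. Hence
$$\langle\mu_{P_\theta},\mu_{P_{\theta'}}\rangle=c\int_{\mathbb R}\frac{\cos(w(\theta-\theta'))}{1+w^2}\,dw=c\pi e^{-|\theta-\theta'|}.$$
So $\varrho(\theta,\theta')=2c\pi(1-e^{-|\theta-\theta'|})$ is itself a metric. By (A.1) and the triangle inequality for $\varrho$,
$$\mathbb D_k^2(P_\theta,P^0)-\mathbb D_k^2(P_{\theta^0},P^0)\ge(1-2\epsilon)\varrho(\theta,\theta^0),$$
which is positive for $\theta\ne\theta^0$. ∎

## Appendix B. Proof of Theorem 2

We show that high frequencies do not affect the posterior, and that the remaining part of the loss pushes it away from $\theta^0$. Two lemmas treat the mean and the fluctuations of this part.

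In this appendix, $W\ge1$ is a free parameter, $\kappa$ is a nonzero finite positive measure on $(0,W]$, and $Z,Z_1,Z_2,\dots$ are i.i.d. $\mathcal N(0,1)$. Put
$$\psi(x)=\int\sin(wx)\,\kappa(dw),\qquad g(x)=\mathbb E\psi(x+Z)=\int e^{-w^2/2}\sin(wx)\,\kappa(dw).$$

We use the following form of Bernstein's inequality (Duffin and Schaeffer, 1937). If $f$ is entire of exponential type at most $W$, real on $\mathbb R$, and $|f|\le S$ on $\mathbb R$, then $f'^2+W^2f^2\le W^2S^2$ on $\mathbb R$.

**Lemma 8.** *Let $0<b<\alpha$ and $\zeta=\min\{\frac16\cos\alpha\sin(\alpha-b),\ \cos^2\alpha,\ \frac12-\epsilon\}$. There is $h\in\mathbb R$ such that, for every $\epsilon'\in[0,1]$ with $|\epsilon'-\epsilon|\le\zeta$, the function*
$$m(t)=-(1-\epsilon')g(t)+\epsilon'g(h-t)$$
*satisfies $m(t)\ge0$ and $m(t)+m(-t)\ge0$ for $0\le t\le b/W$.*

*Proof.* The function $g$ is odd and $g'(0)>0$, so $S=\sup g=\sup|g|$ is positive. Bernstein's inequality shows that $\arcsin(g/S')$ is $W$-Lipschitz for each $S'>S$, hence also for $S'=S$. Since $g(0)=0$,
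$$g(t)\le S\sin(Wt)\qquad\text{for }0\le Wt\le\pi/2.$$
Choose $x_0$ with $\arcsin(g(x_0)/S)\ge\pi/2-\zeta$. The Lipschitz property gives
$$g(x_0+t)\ge S\cos\big(\min(\pi,W|t|+\zeta)\big)\ge S\big(\cos(Wt)-\zeta\big)\qquad\text{for }W|t|\le\pi.$$

Set $h=x_0+\alpha/W$ and $u=Wt\in[0,b]$. Replacing $\epsilon'$ by $\epsilon$ changes $m$ by at most $2\zeta S$. As $\epsilon=(1-\epsilon)\sin\alpha$,
$$\frac{m(t)}S\ge-(1-\epsilon)\sin u+\epsilon\cos(\alpha-u)-3\zeta=(1-\epsilon)\cos\alpha\,\sin(\alpha-u)-3\zeta\ge0.$$
Since $g$ is odd and $\alpha+u\le\pi$, we also have
$$\frac{m(t)+m(-t)}S\ge\epsilon'\big(\cos(\alpha-u)+\cos(\alpha+u)-2\zeta\big)=2\epsilon'(\cos\alpha\cos u-\zeta)\ge0.\qquad∎$$

**Lemma 9.** *There are $c,p>0$, depending only on $\epsilon$, with the following property. Suppose that $W^2\le cn$, and let $h_1,\dots,h_n$ be real numbers, at least half of which are zero. Then, with probability at least $p$, the function*
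$$\xi(t)=\frac1n\sum_{i=1}^n\big[\psi(Z_i+h_i-t)-g(h_i-t)\big]$$
*is nonnegative on $[-\alpha/W,\alpha/W]$.*

*Proof.* We first bound some moments. For $w,w'>0$, the variables $\sin(wZ)$ and $\cos(w'Z)$ are uncorrelated, and
$$\begin{aligned}
\Gamma(w,w')&:=\mathrm{Cov}(\sin wZ,\sin w'Z)=e^{-(w^2+w'^2)/2}\sinh(ww'),\\
0&\le\mathrm{Cov}(\cos wZ,\cos w'Z)=e^{-(w^2+w'^2)/2}\big(\cosh(ww')-1\big)\le\Gamma(w,w').
\end{aligned}$$
Let $V=\mathbb E\psi(Z)^2=\iint\Gamma\,d\kappa\,d\kappa>0$. If $A(w)^2+B(w)^2\le1$ for all $w$, these formulas show that $\int(A(w)\sin wZ+B(w)\cos wZ)\,\kappa(dw)$ has variance at most $V$. Therefore, for every $x$,
$$\mathrm{Var}\,\psi(Z+x)\le V,\qquad\mathrm{Var}\,\psi'(Z+x)\le W^2V. \tag{B.1}$$
For $W|t|\le\alpha$, they also give
$$\mathbb E[\psi(Z)\psi(Z-t)]=\iint\cos(wt)\,\Gamma(w,w')\,\kappa(dw)\kappa(dw')\ge V\cos\alpha. \tag{B.2}$$

Put $K=\int\min(w,1)\,\kappa(dw)$. Then $|\psi(x)|\le K\max(1,|x|)$, so $\mathbb E\psi(Z)^4\le4K^4$. When $|w-w'|\le1$,
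$$\Gamma(w,w')=\tfrac12e^{-(w-w')^2/2}(1-e^{-2ww'})\ge\tfrac14\min(w,1)\min(w',1).$$
Split $(0,W]$ into at most $2W$ intervals of length at most one. The Cauchy–Schwarz inequality then gives $V\ge K^2/(8W)$. Hence $\chi=\psi/\sqrt V$ satisfies $\mathbb E\chi(Z)^4\le256W^2$.

We now change the measure. Let $T=48/\cos\alpha$ and $\tilde\chi=\chi\,\mathbf 1\{|\chi|\le\sqrt n/T\}$. Both $\chi$ and $\tilde\chi$ are odd. With $c=\cos^2\alpha/(1024T^2)$,
$$\mathbb E(\chi-\tilde\chi)^2(Z)\le256T^2W^2/n\le\tfrac14\cos^2\alpha. \tag{B.3}$$
Define a law $\mathbb Q$ under which the $Z_i$ are independent. Those with $h_i=0$ have density $1+T\tilde\chi/\sqrt n\in[0,2]$ with respect to $\mathcal N(0,1)$, and the others are standard normal.

Let $Y=\sqrt{n/V}\,\xi$. By (B.1), (B.2) and (B.3), for $W|t|\le\alpha$,
$$\mathbb E_{\mathbb Q}Y(t)=\frac{\#\{i:h_i=0\}}n\,\frac T{\sqrt V}\,\mathrm{Cov}\big(\tilde\chi(Z),\psi(Z-t)\big)\ge\frac{T\cos\alpha}4=12.$$
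The densities are at most $2$, so (B.1) gives $\mathrm{Var}_{\mathbb Q}Y(t)\le2$ and $\mathrm{Var}_{\mathbb Q}Y'(t)\le2W^2$. Integrating the derivative from $0$, we get
$$\mathbb E_{\mathbb Q}\sup_{W|t|\le\alpha}|Y(t)-\mathbb E_{\mathbb Q}Y(t)|\le\sqrt2\,(1+2\alpha)<6.$$
By Markov's inequality, the event $E$ of the lemma has $\mathbb Q(E)\ge1/2$. Finally, the Cauchy–Schwarz inequality gives
$$\mathbb Q(E)^2\le\mathbb P(E)\,(1+T^2/n)^n\le\mathbb P(E)\,e^{T^2},$$
so we can take $p=e^{-T^2}/4$. ∎

We now prove the theorem. Fix $a<a'<b<\alpha$, let $n$ be large, and set $W^2=L_n+2\log L_n$. Then $W\to\infty$, $W^2=o(n)$ and $a/\sqrt{L_n}<a'/W$.

*Removing the high frequencies.* For a stationary kernel, $\|\mu_{P_\theta}\|$ does not depend on $\theta$. By (2.1), the posterior is proportional to $e^{2\beta_nM(\theta)}\Pi(d\theta)$, where
$$M(\theta)=\int e^{-w^2/2}\,\frac1n\sum_{i=1}^n\cos\big(w(X_i-\theta)\big)\,\Lambda(dw).$$
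Write $M=M_{\rm lo}+M_{\rm hi}$ according to whether $w\le W$ or $w>W$. We have
$$e^{-W^2/2}=\frac{\sqrt n}{L_n\max(\beta_n,n)}\le n^{-1/2}.$$
For $w>W$, the empirical characteristic function therefore satisfies $\mathbb E|\hat\varphi_n(w)|\le e^{-w^2/2}+n^{-1/2}\le2n^{-1/2}$. Hence, uniformly over $\mathcal C_1$,
$$\mathbb E\big[\beta_n\sup_\theta|M_{\rm hi}(\theta)|\big]\le2/L_n\longrightarrow0. \tag{B.4}$$

*Choosing $\theta^0$.* Among the closed subintervals of $[-1,1]$ of length $(b-a')/W$, let $I_1$ have maximal prior mass. The problem is invariant under reflection, so we may assume that its center is nonnegative. Define $\theta^0$ and $I_0$ by
$$I_1=\theta^0+[a'/W,\,b/W],\qquad I_0=\theta^0+[-a'/W,\,a'/W].$$
For large $n$, the interval $I_0$ is covered by $N=\lceil2a'/(b-a')\rceil$ subintervals of $[-1,1]$ of the same length as $I_1$. Thus $|\theta^0|\le1$ and $\Pi(I_0)\le N\,\Pi(I_1)$.

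*Choosing $\theta_c$.* We claim that, for a suitable $\theta_c$,
$$\max_{I_0}M_{\rm lo}\le\min_{I_1}M_{\rm lo}\qquad\text{with probability at least }p-o(1). \tag{B.5}$$
Let $\kappa(dw)=we^{-w^2/2}\Lambda(dw)$ on $(0,W]$. If $\kappa=0$, then $M_{\rm lo}$ is constant and the claim is trivial. Otherwise, take $\theta_c=\theta^0+h$, with $h$ given by Lemma 8.

Write $X_i=\theta^0+h_i+Z_i$, where $h_i=h$ for outliers and $h_i=0$ for the other observations. With probability tending to one, the proportion $\epsilon'$ of outliers is within $\zeta$ of $\epsilon$, and hence at most $1/2$. Condition on such a configuration of labels. Then $F(t)=M_{\rm lo}(\theta^0+t)$ satisfies
$$F'(t)=\frac1n\sum_{i=1}^n\psi(Z_i+h_i-t)=m(t)+\xi(t).$$
On the event of Lemma 9, Lemma 8 shows that $F$ is nondecreasing on $[0,b/W]$, and that $F(-t)\le F(t)$ for $t$ in this interval. This proves (B.5).

*Conclusion.* By (B.4), with probability at least $p-o(1)$, the inequality in (B.5) holds together with $\beta_n\sup|M_{\rm hi}|\le1$. On this event,
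$$\Pi_n^{\beta_n}(I_0)\le e^4N\,\Pi_n^{\beta_n}(I_1).$$
The ball $\{|\theta-\theta^0|\le a/\sqrt{L_n}\}$ is contained in $I_0$ and is disjoint from $I_1$. Its complement thus has posterior mass at least $1/(1+e^4N)$. The lower limit in the theorem is therefore at least $p/(1+e^4N)$. The last statement follows because $L_n\sim\log n$ when $\beta_n\le n^{1+o(1)}$. ∎

## Appendix C. Proof of Proposition 3

For $l=1,2,3$, the moment $m_l=\int e^{\mathrm ilx/R}\nu(dx)$ is estimated by $e^{l^2/(2R^2)}\hat\varphi_n(l/R)$, where $\hat\varphi_n$ is the empirical characteristic function. The expected error is $O(n^{-1/2})$, uniformly over $\mathcal C_1$. Choose $(\hat\theta,\hat\theta_c)\in[-R,R]\times[0,2\pi R]$ whose three moments are closest to these estimates. The fitted moments also have expected error $O(n^{-1/2})$.

Put $z=e^{\mathrm i\theta^0/R}$ and $\Delta=e^{\mathrm i\theta_c/R}-z$. Then $m_1=z+\epsilon\Delta$, and
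$$m_2-m_1^2=\epsilon(1-\epsilon)\Delta^2,\qquad m_3-3m_1m_2+2m_1^3=\epsilon(1-\epsilon)(1-2\epsilon)\Delta^3.$$
So the fitted values $\hat\Delta^2$ and $\hat\Delta^3$ have expected error $O(n^{-1/2})$. The identity
$$(\hat\Delta-\Delta)^3=4(\hat\Delta^3-\Delta^3)-3(\hat\Delta+\Delta)(\hat\Delta^2-\Delta^2)$$
and Jensen's inequality give $\mathbb E|\hat\Delta-\Delta|=O(n^{-1/6})$. The same bound follows for $z=m_1-\epsilon\Delta$, and then for $\theta^0$, since $|\hat\theta-\theta^0|\le2R\,|\hat z-z|$. ∎

## Appendix D. Proof of Theorems 4 and 6

We use the notation of Section 4, and put $q=1-2\epsilon$. Note that $c_n\ge e^{-W^2}/5$. Up to a term that does not depend on $\theta$, the loss $\mathcal L(\theta)=\mathbb D_{k_n}^2(P_\theta,\hat P_n)$ equals $-2c_nM(\theta)$, where $M=\sum_{j=0}^{J+1}\eta^j\hat C_j$ and
$$\hat C_j(\theta)=\frac{e^{w_j^2/2}}n\sum_{i=1}^n\cos\big(w_j(X_i-\theta)\big)\quad(j\le J),\qquad\hat C_{J+1}(\theta)=\sqrt5\,\langle\mu_{P_\theta},\mu_{\hat P_n}\rangle.$$
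The last inner product is that of the kernel $e^{-(x-y)^2}$. The expectations of these functions are
$$C_j(\theta)=\int\cos\big(w_j(x-\theta)\big)\,\nu(dx)\quad(j\le J),\qquad C_{J+1}(\theta)=\int e^{-(x-\theta)^2/5}\,\nu(dx).$$

Let $\Xi=\max_j\sup_\theta|\hat C_j(\theta)-C_j(\theta)|$. An empirical characteristic function at a given frequency, and an empirical mean embedding, both have mean squared error at most $1/n$. Hence
$$\mathbb E\,\Xi^2\le\frac{(J+1)e^{W^2}+5}n=(J+1)e^{-\sqrt{\log n}}+\frac5n=o\Big(\frac1{\log n}\Big). \tag{D.1}$$

The first lemma locates a maximum of $C_0$ near $\theta^0$. It also shows that all the lower frequencies are positive at that point, whatever the outliers are.

**Lemma 10.** *There are $A\ge q$ and $\bar\theta$ with $W|\bar\theta-\theta^0|\le\alpha$ such that $C_0(\theta)=A\cos(W(\theta-\bar\theta))$ for all $\theta$, and $C_j(\bar\theta)\ge q/\sqrt2$ for $1\le j\le J$.*

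*Proof.* The number $\int e^{\mathrm iW(x-\theta^0)}\nu(dx)$ lies in the disc of center $1-\epsilon$ and radius $\epsilon$. It can therefore be written $Ae^{\mathrm iu}$, with $A\ge q$ and $|u|\le\alpha$. Setting $\bar\theta=\theta^0+u/W$ gives the formula for $C_0$.

Let $Y=W(x-\bar\theta)$ with $x\sim G$. Since $\int\sin(W(x-\bar\theta))\,\nu(dx)=0$, we have $\epsilon\,\mathbb E\sin Y=(1-\epsilon)\sin u$. In particular, $\mathbb E|\sin Y|\ge|\sin u|$.

The function $H(s)=\cos(2^{-j}\arcsin s)$ is concave and decreasing on $[0,1]$. For every $y$,
$$\arcsin|\sin y|=\mathrm{dist}(y,\pi\mathbb Z)\le\mathrm{dist}(y,2^j\pi\mathbb Z),$$
and so $|\cos(2^{-j}y)|\le H(|\sin y|)$. By Jensen's inequality,
$$\mathbb E|\cos(2^{-j}Y)|\le H(\mathbb E|\sin Y|)\le H(|\sin u|)=\cos(2^{-j}u).$$
It follows that
$$C_j(\bar\theta)=(1-\epsilon)\cos(2^{-j}u)+\epsilon\,\mathbb E\cos(2^{-j}Y)\ge q\cos(2^{-j}u)\ge q/\sqrt2.\qquad∎$$

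**Lemma 11.** *Let $a>\alpha$. There are $\zeta>0$ and $n_0$, depending only on $a$ and $\epsilon$, such that for $n\ge n_0$, on the event $\{\Xi\le\zeta\}$,*
$$|\theta-\theta^0|>a/\sqrt{\log n}\quad\Longrightarrow\quad M(\theta)\le\sup M-\zeta\eta^{J+1}.$$

*Proof.* Let $\delta=\min\{(a-\alpha)/2,\ q/4\}$ and $\zeta=q(1-\cos\delta)/4\le q/128$. On the event, $|\hat C_j|\le2$ for all $j$. So the terms of $M$ with index larger than $j$ differ by at most $8\eta^{j+1}$ in total between any two points.

Take $\theta$ as in the statement. For large $n$, we have $W|\theta-\bar\theta|>\delta$. Write $\theta=\theta'+2\pi m/W$, with $m\in\mathbb Z$ and $W|\theta'-\bar\theta|\le\pi$. If $W|\theta'-\bar\theta|\le\delta$, then $m\ne0$. The following three cases are thus exhaustive.

*Case 1: $W|\theta'-\bar\theta|>\delta$.* By Lemma 10, $C_0(\bar\theta)-C_0(\theta)\ge q(1-\cos\delta)=4\zeta$. Hence
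$$M(\bar\theta)-M(\theta)\ge2\zeta-8\eta.$$

*Case 2: $W|\theta'-\bar\theta|\le\delta$, and $m$ is an odd multiple of $2^{j-1}$ with $1\le j\le J$.* By periodicity, $\hat C_l(\theta)=\hat C_l(\theta')$ for $l<j$, and $\hat C_j(\theta)=-\hat C_j(\theta')$. The function $C_j$ is $(W/2)$-Lipschitz, so Lemma 10 gives $\hat C_j(\theta')\ge q/\sqrt2-\delta/2-\zeta\ge q/2$. Hence
$$M(\theta')-M(\theta)\ge\eta^j(q-8\eta).$$

*Case 3: $W|\theta'-\bar\theta|\le\delta$, and $m$ is a nonzero multiple of $2^J$.* Now $\hat C_l(\theta)=\hat C_l(\theta')$ for all $l\le J$. Moreover, $|\theta'-\theta^0|\le2/W\to0$, while $|\theta-\theta^0|\ge(2\pi2^J-2)/W\to\infty$. Thus $C_{J+1}(\theta')\ge1-\epsilon-o(1)$ and $C_{J+1}(\theta)\le\epsilon+o(1)$, uniformly. Hence
$$M(\theta')-M(\theta)\ge\eta^{J+1}(q-2\zeta-o(1)).$$

For large $n$, each of the three lower bounds exceeds $\zeta\eta^{J+1}$. ∎

We now prove the two theorems. By (D.1), the event $\{\Xi\le\zeta\}$ has probability $1-o(1/\log n)$, uniformly over $\mathcal C_\infty$. We work on this event. By Lemma 11 and continuity, $\mathcal L$ attains its minimum, and every minimizer $\hat\theta$ satisfies
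$$|\hat\theta-\theta^0|\le a/\sqrt{\log n}. \tag{D.2}$$
This proves the statement on the minimum MMD estimator, which may be defined arbitrarily when no minimizer exists.

Let $\rho$ be either $\Pi_n^{\beta_n}$ or $\tilde\Pi_n^{\beta_n}$. We use the variational characterization of these distributions, as do Chérief-Abdellatif and Alquier (2019). Each of them minimizes
$$\int\mathcal L\,d\rho+\frac{\mathrm{KL}(\rho\|\Pi)}{\beta_n}$$
over a set that contains $\rho_0=\mathcal N(\hat\theta,1/n)$.

Up to a constant, $\mathcal L$ is $-2$ times the convolution of the standard normal density with a function bounded by $1$. Therefore $|\mathcal L''|\le2\,\mathbb E|Z^2-1|\le2$, where $Z\sim\mathcal N(0,1)$, and so $\mathcal L(\theta)-\mathcal L(\hat\theta)\le(\theta-\hat\theta)^2$. Also, $\mathrm{KL}(\rho_0\|\Pi)\le(\hat\theta^2+\log n)/2$. Since $\beta_n\ge n$,
$$\int\big(\mathcal L-\mathcal L(\hat\theta)\big)\,d\rho\le\frac{2+\hat\theta^2+\log n}{2n}.$$
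The integrand is nonnegative. By Lemma 11, it is at least $2c_n\zeta\eta^{J+1}$ when $|\theta-\theta^0|>a/\sqrt{\log n}$. Markov's inequality gives, for large $n$,
$$\rho\Big(|\theta-\theta^0|>\frac a{\sqrt{\log n}}\Big)\le\frac{5\,\big(2+(R+1)^2+\log n\big)}{4\zeta}\,\exp\Big((J+1)\log\log n-\sqrt{\log n}\Big).$$
This tends to zero because $J=O(\log\log n)$. ∎

## Appendix E. Proof of Theorem 5

Fix $a<b<\alpha$. We first derive the interpolation formula. Let $F$ be the even $4$-periodic function equal to $\sin(b(1-|v|))$ on $[-2,2]$. It is $b$-Lipschitz and satisfies $F(2-v)=-F(v)$. Its Fourier series therefore involves only the frequencies $x_l=(l+\frac12)\pi$:
$$F(v)=\sum_{l\ge0}\lambda_l\cos(x_lv),\qquad\lambda_l=2\int_0^1\sin(b(1-v))\cos(x_lv)\,dv=\frac{2b\cos b}{x_l^2-b^2}>0.$$
Taking $v=0$ gives $\sum_l\lambda_l=\sin b$. With $y_l=(-1)^lx_l$, taking $v=1-u$ gives
$$\sum_{l\ge0}\lambda_l\sin(y_lu)=F(1-u),\qquad\text{and}\qquad F(1-u)=\sin(bu)\ \text{ for }|u|\le1. \tag{E.1}$$

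In this appendix, let $W^2=\log n+\log\log n$. Put $\tau=\epsilon-(1-\epsilon)\sin b$, which is positive because $b<\alpha$. Let $G_0$ be the standard Cauchy distribution, and define
$$\nu_+=(1-\epsilon)\,\delta_{b/W}+(1-\epsilon)\sum_{l\ge0}\lambda_l\,\delta_{-y_l/W}+\tau G_0.$$
Let $\nu_-$ be its reflection. The last two terms of $\nu_+$ have total mass $\epsilon$. For large $n$, the corresponding Gaussian mixtures thus belong to $\mathcal C_\infty$, with $\theta^0=\pm b/W$. Denote their densities by $p_\pm$.

By (E.1), the Fourier transform of $p_+-p_-$ is
$$D(w)=2\mathrm i(1-\epsilon)\big[\sin(bw/W)-F(1-w/W)\big]e^{-w^2/2}.$$
The bracket vanishes on $[-W,W]$, is bounded by $2$, and is $(2b/W)$-Lipschitz. The Cauchy component ensures that $p_-(x)\ge c\tau/(1+x^2)$ for a numerical constant $c>0$. By Plancherel's identity,
$$\int\frac{(p_+-p_-)^2}{p_-}\le\frac1{2\pi c\tau}\int\big(|D|^2+|D'|^2\big)\le C\int_W^\infty(1+w^2)e^{-w^2}dw\le C'We^{-W^2}=o(1/n),$$
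where $C$ and $C'$ do not depend on $n$. Hence the total variation distance $v_n$ between the two laws of the sample tends to zero.

For large $n$, we have $b/W>a/\sqrt{\log n}$. The closed balls of radius $a/\sqrt{\log n}$ around $\pm b/W$ are then disjoint. Under each of the two laws, consider the expected $\rho_n$-mass outside the corresponding ball. These two quantities sum to at least $1-v_n$, which proves the first statement.

For the second statement, note that $(x-b/W)^2+(x+b/W)^2\ge2b^2/W^2$ for every $x$. So every estimator has maximal risk at least $(1-v_n)b^2/W^2$, and we may let $b\uparrow\alpha$.

Conversely, project the minimum MMD estimator of Theorem 4 onto $[-R,R]$. For any $a>\alpha$, inequality (D.2) holds outside an event of probability $o(1/\log n)$. The maximal risk of this estimator is thus at most $(a^2+o(1))/\log n$. Letting $a\downarrow\alpha$ completes the proof. ∎
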